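# The Minimax Redundancy of Bayesian Networks for Databases with Far More Attributes than Records

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax redundancy of coding a database generated by a Bayesian network whose structure and parameters are both unknown. There are $R$ attributes and $n$ records, the conditional probability tables have bounded size and entries bounded away from zero, and the set of candidate graphs is arbitrary. Up to an arbitrarily small enlargement of the parameter range, the redundancy is the logarithm of the Fisher volume, scaled to the sample size and summed over Markov equivalence classes. The error per attribute vanishes as soon as $n/\log R\to\infty$, and this condition is necessary already for trees. We assume no faithfulness, no decay of correlations, no known order of the attributes and no bound on the number of children.

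## 1 INTRODUCTION

The aim of this paper is to find the shortest description of a database that can be guaranteed over a set of Bayesian networks, when the attributes greatly outnumber the records.

Suzuki [1] based the Minimum Description Length (MDL) construction of Bayesian networks on Davisson's minimax redundancy [2]. A stochastic rule consists of a model $g$ and a vector $\theta$ of $k(g)$ parameters, and it emits $n$ independent records $X^n$ with $R$ attributes each. A code is a distribution $Q$ on databases, with length function $-\log Q$. For a range $\Lambda$ of rules, the redundancy and the minimax redundancy are

$$\rho_Q(g,\theta)=D(P_\theta^n\,\|\,Q),\qquad r_n(\Lambda)=\inf_Q\sup_{(g,\theta)\in\Lambda}\rho_Q(g,\theta). \tag{1}$$

Logarithms are natural throughout. Suzuki derived the penalty $\frac{k(g)}2\log n$ by dropping all terms that stay bounded as $n$ grows. With many attributes, the dropped terms can be much larger than the term that was kept.

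For a fixed smooth model the theory is well developed. Rissanen [3] proved that $\frac k2\log n$ is unavoidable for most parameters, and Clarke and Barron [4] identified the constant term on compact sets of interior parameters; see also [5,6]. For exponential families of growing dimension, Clarke and Ghosal [7] require many more observations than parameters. For Markov chains on large alphabets the order of the redundancy is known [8,9]. For Bayesian networks, explicit codes for the graph [10] and refined penalties [11] have been proposed. Feder and Merhav [12] showed that coding the model first is optimal when the models can be told apart from the data. However, consistency results for structure learning in high dimension commonly assume strong faithfulness [13], which excludes a large part of the parameter space [14].

Our main result is the formula

$$r_n(\Lambda)=\log\sum_{g\in G}\Big(\frac n{2\pi e}\Big)^{k(g)/2}\int_{\Lambda_g}\sqrt{\det I_g(\theta)}\,d\theta+o(R)\qquad\text{as } n/\log R\to\infty . \tag{2}$$

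Here $G$ is any set of pairwise inequivalent networks with tables of bounded size, $\Lambda_g$ is any measurable set of parameters bounded away from zero, and $I_g$ is the Fisher information. The equality holds up to an arbitrarily small enlargement of the range, in the sense made precise in Theorem 5. Thus (2) gives the cost of the parameters, the cost of the graph and the constant per attribute, while $R$ may be almost exponential in $n$.

We also prove a converse of Rissanen's type: the redundancy of every code satisfies a Kraft inequality over graphs and parameters jointly (Theorem 4). Finally, for trees on binary attributes, (2) holds if and only if $n/\log R\to\infty$ (Theorem 6).

## 2 RESULTS WITHOUT ASSUMING BAYESIAN NETWORKS

We begin with the state decompositions of [1], of which Bayesian networks are a special case.

### 2.1 STOCHASTIC RULES AND THEIR FISHER VOLUME

Let $R\ge2$, and let attribute $j$ take the values $1,\dots,\alpha_j$, where $\alpha_j\ge2$. A model $g$ orders the attributes and gives each attribute a *state* $s_j(x)$. The state is a function of the earlier attributes and has $S_j$ values. The distribution of a record is

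$$P_\theta(x)=\prod_{j=1}^R\theta_j(x_j\mid s_j(x)).$$

We call $\theta_j$ a *table* and $\theta_j(\cdot\mid s)$ a *row*. Lebesgue measure and differential entropy $h$ refer to the first $\alpha_j-1$ entries of each row, so $k(g)=\sum_jS_j(\alpha_j-1)$. The norm $\|\cdot\|$ is the largest absolute value among all entries.

**Assumption 1** *For a fixed integer $K$, every table has $S_j\alpha_j\le K$ entries, and every state is implied by some assignment to at most $K$ earlier attributes.*

This assumption is in force throughout. Positive constants $C,c$ may depend on $K$ and on the other quantities fixed in a statement, but never on $R$, $n$ or the models.

Let $\Theta_g(\gamma)$ be the set of parameters whose entries are all at least $\gamma$. For such parameters the chain rule gives

$$P_\theta(X_B=x_B)\ge\gamma^{|B|}\quad\text{for every set } B \text{ of attributes}. \tag{3}$$

In particular, the probability $p_{js}(\theta)$ of each state is at least $\gamma^K$.

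The Fisher information has one multinomial block for each row, weighted by $p_{js}$ (cf. [15]). The integrand in (2), with its prefactor, is therefore

$$v_n(g,\theta)=\prod_{j,s}\bigg[\Big(\frac{n\,p_{js}(\theta)}{2\pi e}\Big)^{(\alpha_j-1)/2}\prod_{y=1}^{\alpha_j}\theta_j(y\mid s)^{-1/2}\bigg].$$

For a range $\Lambda$ with parameter sets $\Lambda_g$, put $V_n(\Lambda)=\sum_g\int_{\Lambda_g}v_n\,d\theta$. For fixed $\gamma>0$ we have

$$e^{-CR}\le v_n(g,\theta)\,n^{-k(g)/2}\le e^{CR}\quad\text{on }\Theta_g(\gamma). \tag{4}$$

The classical proofs use the continuity of $v_n$. When $R$ is large, the state probabilities can be far from continuous at the scale $n^{-1/2}$.

**Example 1** *Arrange binary attributes in a complete ternary tree. Let the leaves be independent, and let every other attribute be the majority of the three below it, flipped with probability $\gamma<1/6$. Each level multiplies a small bias by about $\frac32(1-2\gamma)>1$. A shift of $R^{-c}$ in every leaf table therefore changes the distribution at the top by a constant.*

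Independent perturbations with mean zero cannot be amplified in this way.

**Lemma 1** *Let $\theta\in\Theta_g(\gamma)$ and $0<\eta\le\gamma/2$. Let $\xi_1,\dots,\xi_R$ be independent perturbations of the tables, with mean zero, row sums zero and $\|\xi_j\|\le\eta$. Then every event $F$ concerning one record satisfies*

$$\mathbb E\big(P_{\theta+\xi}(F)-P_\theta(F)\big)^2\le(\eta/\gamma)^2 .$$

*Consequently, $\mathbb E\,|\log v_n(g,\theta+\xi)-\log v_n(g,\theta)|\le C\eta R$, with $C$ depending only on $K$ and $\gamma$.*

*Proof.* Expanding the product gives $P_{\theta+t\xi}(F)=\sum_{B}t^{|B|}f_B$. Here $B$ runs over sets of attributes, and $f_B$ is a multilinear function of $(\xi_j)_{j\in B}$. As in Hoeffding's decomposition, the $f_B$ are orthogonal. At $t=\gamma/\eta$ the tables $\theta+t\xi$ are still stochastic, so $\sum_Bt^{2|B|}\mathbb Ef_B^2\le1$. Hence $\sum_{B\ne\emptyset}\mathbb Ef_B^2\le t^{-2}$. The second claim follows because the logarithm is Lipschitz on $[(\gamma/2)^K,1]$. ∎

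### 2.2 CODING THEOREMS UNIFORM IN THE NUMBER OF ATTRIBUTES

The next two theorems need only a constant number of records.

**Theorem 1** *Fix $K$ and $\gamma,\varepsilon>0$, and let $n\ge C$. Let $G$ be a finite set of models, and let $\ell$ be a measurable function with values in $(-\infty,\infty]$ such that $\sum_{g\in G}\int e^{-\ell(g,\theta)}v_n\,d\theta\le1$. Then some code $Q$ satisfies*

$$\rho_Q(g,\theta)\le\sup_{\|\theta'-\theta\|<\varepsilon}\ell(g,\theta')+\varepsilon R\qquad\text{for all } g\in G,\ \theta\in\Theta_g(\gamma).$$

(Appendix A contains the proof.)

**Theorem 2** *Fix $K$ and $\gamma,\varepsilon>0$, and let $n\ge C$. For any one model $g$ and any random parameter $\theta$ with a bounded density on $\Theta_g(\gamma)$,*

$$I(\theta;X^n)\ge h(\theta)+\mathbb E\log v_n(g,\theta)-\varepsilon R .$$

*Proof.* Let $w$ be the product over rows of Dirichlet$(1/2)$ densities, and let $Q_g$ be the resulting mixture, which is the code used in [1]. For $m$ observations from one row $q$ with $\alpha$ values and Dirichlet$(1/2)$ density $w_\alpha$, the redundancy of the mixture is

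$$\frac{\alpha-1}2\log\frac m{2\pi e}-\frac12\sum_y\log q_y-\log w_\alpha(q)+o(1)$$

as $m\to\infty$, uniformly over rows with entries at least $\gamma$ [4,5].

Given the earlier attributes of all records, the observations from row $(j,s)$ are independent draws from that row. Their number is binomial with mean $np_{js}\ge n\gamma^K$. Summing over at most $KR$ rows, we get

$$|D(P_\theta^n\|Q_g)-\log v_n(g,\theta)+\log w(\theta)|\le\varepsilon R\qquad\text{for } n\ge C.$$

Let $\mu$ be the density of $\theta$, and $Q_\mu$ its mixture. Then $I(\theta;X^n)=\mathbb E\,D(P_\theta^n\|Q_g)-D(Q_\mu\|Q_g)$. By data processing, $D(Q_\mu\|Q_g)\le D(\mu\|w)=-h(\theta)-\mathbb E\log w(\theta)$. ∎

We will also use the standard pointwise bound [1,16], valid for all parameters and all databases:

$$\log\frac{P_\theta^n(x^n)}{Q_g(x^n)}\le\frac{k(g)}2\log n+CR. \tag{5}$$

## 3 RESULTS ASSUMING BAYESIAN NETWORKS

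### 3.1 ARBITRARY MODEL SETS

From now on a model is a directed acyclic graph (DAG), and the state of $j$ is the assignment to its parent set $\pi_j$. Assumption 1 then says only that the tables have at most $K$ entries.

Two DAGs are *equivalent* if they represent the same distributions. This holds exactly when they have the same skeleton and the same v-structures [17]. We let $G$ be any nonempty set of pairwise inequivalent DAGs.

To pass from one model to the sum in (2), we must bound the overlap of different models. Call a table *$\tau$-regular* if, for each parent, there are two states that differ only in that parent and whose rows differ by at least $\tau$ in some entry. Let $\Theta_g(\gamma,\tau)$ be the part of $\Theta_g(\gamma)$ on which every table is $\tau$-regular. This condition concerns each table separately, so it permits the effects of different paths to cancel.

**Theorem 3** *Fix $K$ and $\gamma,\tau,\varepsilon,A>0$. There are sets $\Omega_g$ of Lebesgue measure at most $e^{-AR}$ with the following property. For $n\ge C\log R$, one can assign to each database a list of at most $e^{\varepsilon R}$ equivalence classes, such that for every DAG $g$ and every $\theta\in\Theta_g(\gamma,\tau)\setminus\Omega_g$, the list contains the class of $g$ with probability at least $1-\varepsilon/R^2$.*

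(Appendix B contains the proof.)

Before the data are seen, naming the graph can take of order $\log R$ nats per attribute. By Theorem 3, $O(\log R)$ records reduce this to an arbitrarily small constant. This yields a converse to Theorem 1.

**Theorem 4** *Fix $K$ and $\gamma,\tau,\varepsilon,A>0$. There are sets $\Omega_g$ of Lebesgue measure at most $e^{-AR}$ such that, for $n\ge C\log R$, every code $Q$ satisfies*

$$\sum_{g\in G}\int_{\Theta_g(\gamma,\tau)\setminus\Omega_g}e^{-\rho_Q(g,\theta)}\,v_n(g,\theta)\,d\theta\le e^{\varepsilon R}. \tag{6}$$

*Proof.* Take $\Omega_g$ from Theorem 3, applied with a small $\varepsilon'$ in place of $\varepsilon$. Let $Z$ be the left side of (6). We may assume $Z>0$, in which case $Q$ is positive everywhere and $\rho_Q$ is bounded. Draw $(g,\theta)$ with density $e^{-\rho_Q}v_n/Z$ on the domain of (6).

Write $H_2$ for the binary entropy function. Since $|G|\le2^{R^2}$, Fano's inequality for lists gives

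$$H(g\mid X^n)\le H_2(\varepsilon')+\varepsilon'R+\varepsilon'\le\varepsilon R/2 .$$

Applying Theorem 2 with $\varepsilon/2$ to each $g$, we obtain

$$\begin{aligned}\mathbb E\rho_Q\ge I(g,\theta;X^n)&\ge H(g)+h(\theta\mid g)+\mathbb E\log v_n-\varepsilon R\\&=\mathbb E\rho_Q+\log Z-\varepsilon R .\end{aligned}$$

Hence $\log Z\le\varepsilon R$. ∎

Let $\Lambda^*$ be the domain of (6). By Markov's inequality, the rules in $\Lambda^*$ on which a given code has redundancy below $\log V_n(\Lambda^*)-2\varepsilon R$ make up at most a fraction $e^{-\varepsilon R}$ of $V_n(\Lambda^*)$. This is a high-dimensional counterpart of the strong converses in [3,18].

We now state the main theorem, which involves neither regularity nor exceptional sets. Let $\Lambda^\varepsilon$ consist of all rules $(g,\theta')$ with $\|\theta'-\theta\|<\varepsilon$ for some $\theta\in\Lambda_g$.

**Theorem 5** *Fix $K$ and $0<\varepsilon<\gamma/2$. Let $\Lambda$ be any nonempty range with measurable sets $\Lambda_g\subseteq\Theta_g(\gamma)$, $g\in G$. Then*

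$$r_n(\Lambda)\le\log V_n(\Lambda^\varepsilon)+\varepsilon R\qquad\text{for } n\ge C, \tag{7}$$

$$r_n(\Lambda^\varepsilon)\ge\log V_n(\Lambda)-\varepsilon R\qquad\text{for } n\ge C\log R. \tag{8}$$

(Appendix C contains the proof.)

Some enlargement is needed for arbitrary ranges, since a finite range has volume zero. For the usual ranges it has little effect. Let $\Lambda(\gamma)$ be the range with $\Lambda_g=\Theta_g(\gamma)$ for all $g\in G$, and put $\Gamma(\gamma)=\log V_n(\Lambda(\gamma))$. Theorem 5 gives

$$\Gamma(\gamma+\varepsilon)-\varepsilon R\le r_n(\Lambda(\gamma))\le\Gamma(\gamma-\varepsilon)+\varepsilon R. \tag{9}$$

**Corollary 1** *Fix $K$ and $0<\gamma_0<1/(2K)$. As $n/\log R\to\infty$, uniformly in $G$,*

$$\frac1R\int_{\gamma_0}^{1/(2K)}\big|r_n(\Lambda(\gamma))-\Gamma(\gamma)\big|\,d\gamma\to0 .$$

*For unrestricted parameters and $n\ge C\log R$,*

$$r_n(\Lambda(0))=\log\sum_{g\in G}n^{k(g)/2}+O(R). \tag{10}$$

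*Proof.* For $\gamma\le3/(4K)$, the set $\Theta_g(\gamma)$ has measure at least $e^{-CR}$. By (4), on $[\gamma_0/2,3/(4K)]$ the monotone function $\Gamma$ stays within $CR$ of $\log\sum_gn^{k(g)/2}$. Hence $\int_{\gamma_0}^{1/(2K)}(\Gamma(\gamma-\varepsilon)-\Gamma(\gamma+\varepsilon))\,d\gamma\le C\varepsilon R$, with $C$ independent of $\varepsilon$. Now (9) gives the first claim and the lower bound in (10). For the upper bound, mix the codes $Q_g$ with weights proportional to $n^{k(g)/2}$ and use (5). ∎

### 3.2 RESULTS ASSUMING TREES

Suzuki's algorithm selects a forest, that is, a DAG in which every attribute has at most one parent. For forests the enlargement can be removed, and the condition on $n$ is exact.

**Theorem 6** *Fix $K$ and $0<\gamma\le1/(2K)$.*

*(a) If $G$ consists of forests and $n/\log R\to\infty$, then $r_n(\Lambda(\gamma))=\Gamma(\gamma)+o(R)$.*

*(b) Let the attributes be binary, and let $G$ be the set of all spanning trees, directed away from attribute 1. For every $a\ge1$ there is $c>0$ such that, for large $R$ and all $n\le a\log R$,*

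$$r_n(\Lambda(\gamma))\le\Gamma(\gamma)-cR .$$

(Appendix D contains the proof.)

For all forests on binary attributes, one from each equivalence class, (10) reads $r_n(\Lambda(0))=R(\log R+\log n+O(1))$. A code that spends $\log R$ on each edge attains this value. Its best forest is found by the algorithm of [1], with the threshold on mutual information raised by $(\log R)/n$. Charging for edges is a familiar idea [10]. Equation (10) shows that no code avoids the charge once $n\ge C\log R$.

## 4 Concluding Remarks

For tables of bounded size, we have obtained:

- the Clarke–Barron formula for one state decomposition, with an error per attribute that is uniform in $R$;
- the minimax redundancy, and a Kraft inequality obeyed by every code, for arbitrary sets of Bayesian networks; and
- the necessary and sufficient condition $n/\log R\to\infty$ for the formula to hold for all model sets.

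Two questions remain open.

1. When table entries may vanish, we have determined the redundancy only to within $O(R)$. We do not know whether (2) always holds on that range.
2. The codes of Theorem 1 are mixtures over all models and parameters. We do not know for which model sets their redundancy can be attained in polynomial time.

## Appendix A Proof of Theorem 1

Choose a distribution $Q\ge\sum_g\int P^n_{\theta'}\,e^{-\ell(g,\theta')}v_n(g,\theta')\,d\theta'$. Fix $(g,\theta)$, and let $\bar\ell$ be the supremum in the theorem. For any density $\nu$ on the $\varepsilon$-neighborhood of $\theta$ and any database $x^n$, Jensen's inequality gives

$$-\log Q(x^n)\le\bar\ell-\mathbb E_{\theta'\sim\nu}\big[\log P^n_{\theta'}(x^n)+\log v_n(g,\theta')\big]-h(\nu). \tag{A.1}$$

We choose a random $\nu$ that follows the data, while keeping $\theta'-\theta$ exactly centered and independent across rows. Below, $o(1)$ tends to zero with $n$ at a rate depending only on $K$ and $\gamma$.

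Give each row an independent infinite sequence of draws from that row. Generate the database by reading the next unused draw whenever the row is needed.

Consider one row $q$, with $\alpha$ values and state probability $p$. Put $m=\lfloor np\rfloor$, and write $e_1,e_2,\dots$ for the indicator vectors of its draws. The number $N$ of draws used is binomial with parameters $n,p$. It is independent of these draws, because it is determined by earlier attributes. Define

$$U=\frac1{\sqrt m}\sum_{t\le m}(e_t-q),\qquad T=\frac1{\sqrt m}\sum_{t\le N}(e_t-q).$$

Let $U'$ be $U\,\mathbf 1\{\|U\|\le\log n\}$ minus its mean. Let $Z$ be an independent centered Gaussian vector with the covariance of $U$, conditioned on $\|Z\|\le\log n$. Perturb the row by

$$\xi=(U'+Z)/\sqrt m .$$

The perturbations of different rows are independent, have mean zero and are $O(n^{-1/2}\log n)$. Let $\nu$ be the conditional density of $\theta+\xi$ given all the sequences of draws.

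Write $\langle u,u'\rangle=\sum_yu_yu'_y/q_y$. The contribution of our row to $\log(P_\theta^n/P^n_{\theta+\xi})(X^n)$ is

$$-\sum_y(Nq_y+\sqrt m\,T_y)\log\Big(1+\frac{\xi_y}{q_y}\Big)=-\sqrt m\langle T,\xi\rangle+\frac N2\langle\xi,\xi\rangle+O\big(N\|\xi\|^3+\sqrt m\|T\|\|\xi\|^2\big).$$

We have $\mathbb E\|T-U\|^2\le C\,\mathbb E|N-m|/m=o(1)$, and Hoeffding's inequality gives $\mathbb E\|U-U'\|^2=o(1)$. Also, $\mathbb E\langle U,U\rangle=\alpha-1$ and $\mathbb E\langle Z,Z\rangle=\alpha-1+o(1)$. The expected contribution is therefore $-(\alpha-1)+(\alpha-1)+o(1)=o(1)$.

The covariance of the first $\alpha-1$ entries of $U$ has determinant $\prod_yq_y$. So the row contributes

$$\frac{\alpha-1}2\log\frac{2\pi e}{np}+\frac12\sum_y\log q_y+o(1)$$

to $h(\nu)$. Summing over rows gives $h(\nu)=-\log v_n(g,\theta)+o(1)R$. Taking expectations in (A.1), we find

$$\rho_Q(g,\theta)\le\bar\ell+\log v_n(g,\theta)-\mathbb E\log v_n(g,\theta+\xi)+o(1)R .$$

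By Lemma 1, the right side is $\bar\ell+o(1)R$. ∎

## Appendix B Proof of Theorem 3

We construct a decoder that finds the class of $g$ from the database and one of at most $e^{\varepsilon R}$ advice strings. The list consists of its outputs over all advice strings.

Most attributes are handled by tests inside their Markov blankets, as in [19]. The others are handled from the top down with the help of their conditional entropies. This adapts identification by known residual variances or by conditions on entropies [20,21].

**Step 1. Local tests.** Let $0<\beta<1/4$ be a constant, chosen in Step 4. An attribute with more than $K/\beta$ children is a *hub*. There are at most $KR$ edges, and hence at most $\beta R$ hubs. The *blanket* $M(v)$ consists of the parents of $v$, its children and their other parents. If $v$ is not a hub, then $|M(v)|\le\Delta:=\lceil K+K^2/\beta\rceil$.

For a non-hub $v$, an attribute $b\in M(v)$ and a set $B\subseteq M(v)\setminus\{b\}$, define

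$$\lambda(v,b,B)=\log\frac{P_{11}P_{22}}{P_{12}P_{21}},\qquad P_{yz}=P_\theta\big(X_v=y,\ X_b=z,\ X_B=(1,\dots,1)\big).$$

Call the triple *critical* in the following two cases.

1. The attributes $v,b$ are adjacent. The *owner* of the triple is the child in this pair.
2. They are not adjacent, and $B$ contains a common child of theirs. The owner is one such child.

In both cases $v$ and $b$ lie in the family of the owner, which consists of the owner and its parents. So an attribute owns at most $K^22^\Delta$ triples.

To a critical triple we associate a direction $u$ in the table of its owner. It adds $1$ to the first entry and subtracts $1$ from the second entry of certain rows. In case 1 these are the rows in which the parent in the pair equals $1$. In case 2 they are the rows in which $x_v=x_b=1$.

Each $P_{yz}$ is a sum of products containing exactly one entry of the owner's table. Along $u$, that entry grows at unit rate in every product of $P_{11}$, so $\log P_{11}$ has derivative at least $1$. Moreover, $P_{22}$ is constant, and $P_{12}$ and $P_{21}$ do not increase. Thus

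$$\partial_u\lambda\ge1\quad\text{at every positive }\theta. \tag{B.1}$$

**Step 2. Many tests rarely fail together.** Take $m$ critical triples with distinct owners, with values $\lambda_i$ and directions $u_i$. For small $\delta>0$, put $L=\lfloor\log_2(\gamma/(4\delta))\rfloor$. We claim that

$$\operatorname{vol}\{\theta\in\Theta_g(\gamma):|\lambda_i(\theta)|\le\delta\text{ for all }i\}\le e^{-cmL}, \tag{B.2}$$

where $c$ does not depend on $\delta$. Each $\lambda_i$ may depend on all the tables, so we cannot integrate one table at a time. Instead we measure the growth of entropy under convolution at successive scales, a device familiar from [22].

Assume that the set has positive measure, and let $\theta^0$ be uniform on it. With independent uniform signs $\sigma_{ri}$, put

$$\theta^r=\theta^{r-1}+\eta_r\sum_i\sigma_{ri}u_i,\qquad\eta_r=2^r\delta,\qquad r=1,\dots,L.$$

Given $\theta^0$, the perturbation $\theta^r-\theta^0$ satisfies Lemma 1 with $\eta=2\eta_r\le\gamma/2$. By (3), each $P_{yz}$ stays at least $(\gamma/2)^{\Delta+1}$. Therefore $\mathbb E\lambda_i(\theta^r)^2\le C\eta_r^2$.

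By (B.1), changing $\sigma_{ri}$ from $-1$ to $1$ raises $\lambda_i(\theta^r)$ by at least $2\eta_r$. Hence $\mathbb E[\sigma_{ri}\lambda_i(\theta^r)]\ge\eta_r$. The Pinsker and Cauchy–Schwarz inequalities now give

$$I(\sigma_{ri};\theta^r)\ge\frac12\mathbb E\big(\mathbb E[\sigma_{ri}\mid\theta^r]\big)^2\ge\frac{(\mathbb E[\sigma_{ri}\lambda_i(\theta^r)])^2}{2\,\mathbb E\lambda_i(\theta^r)^2}\ge c .$$

Since the signs are independent,

$$h(\theta^r)-h(\theta^{r-1})=I(\sigma_{r1},\dots,\sigma_{rm};\theta^r)\ge\sum_iI(\sigma_{ri};\theta^r)\ge cm .$$

Finally, $h(\theta^L)\le0$, because $\theta^L$ lies in the unit cube. So $h(\theta^0)\le-cmL$, which is (B.2).

Call a non-hub $v$ *bad* if some critical triple $(v,b,B)$ has $|\lambda|\le\delta$. Let $\Omega_g$ be the set of $\theta\in\Theta_g(\gamma)$ with more than $\beta R$ bad attributes. An owner serves at most $K$ different attributes $v$, so the failed triples then have at least $\beta R/K$ distinct owners. A union bound gives

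$$\operatorname{vol}(\Omega_g)\le(1+K^22^\Delta)^R\,e^{-cL\beta R/K}.$$

We fix $\delta$ so small that this is at most $e^{-AR}$.

From now on let $\theta\in\Theta_g(\gamma,\tau)\setminus\Omega_g$. Let $W$ be the set of hubs and bad attributes, so that $|W|\le2\beta R$.

**Step 3. What the data reveal outside $W$.** There are at most $(KR+1)^{\Delta+1}$ assignments to at most $\Delta+1$ attributes. By Hoeffding's inequality, $C\log R$ records estimate all their probabilities to any prescribed constant accuracy, except with probability $\varepsilon/R^2$. We may therefore assume that the decoder knows every $H(X_v\mid X_B)$ with $|B|\le\Delta$, and every $\lambda$, to any prescribed constant accuracy.

We need the following gap. Let $T,B$ be sets not containing $v$, with $X_v$ independent of $X_{B\setminus T}$ given $X_T$. Suppose that two assignments to $T$ differ only at some $b\notin B$, and that the corresponding conditional laws of $X_v$ differ by at least $t$ in some entry. Then

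$$H(X_v\mid X_B)-H(X_v\mid X_T)\ge\gamma^{|T|+|B|}\,t^2. \tag{B.3}$$

Indeed, the left side is $\mathbb E\,D\big(P(\cdot\mid X_T)\,\|\,P(\cdot\mid X_B)\big)$. Extend the two assignments in the same way to $T\cup B$. They agree on $B$, so by Pinsker's inequality their two divergences sum to at least $t^2$. Now apply (3).

Let $v\notin W$. For each $b\in M(v)$, the triple $(v,b,M(v)\setminus\{b\})$ is critical, so $|\lambda|>\delta$. Hence (B.3) applies with $T=M(v)$ and $t=\delta\gamma^{\Delta+1}/2$. Among sets $B$ of size at most $\Delta$, those containing $M(v)$ minimize $H(X_v\mid X_B)$, and all others exceed the minimum by a constant. The decoder thus finds $M(v)$.

Suppose that $b\in M(v)$ is not adjacent to $v$. Consider the subgraph induced by $v$, $b$ and their ancestors, and let $B^*$ be the blanket of $v$ in it. By acyclicity, this subgraph contains no common child of $v$ and $b$. Hence $B^*\subseteq M(v)\setminus\{b\}$ and $\lambda(v,b,B^*)=0$. A common neighbor of $v$ and $b$ that is not a common child is a parent of one of them, and so belongs to $B^*$.

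Write $\hat\lambda$ for the estimates. For $b\in M(v)$, the following rules are therefore correct:

- $b$ is adjacent to $v$ if and only if $|\hat\lambda(v,b,B)|>\delta/2$ for all $B$;
- if $b$ is not adjacent to $v$, a common neighbor $z$ is a common child if and only if $|\hat\lambda(v,b,B)|>\delta/2$ for all $B$ containing $z$.

An attribute outside $M(v)$ is not adjacent to $v$ and has no common child with it. Given $W$, the decoder now knows every edge of the skeleton with an end outside $W$.

**Step 4. The advice.** Put $\kappa=\gamma^{2K}\tau^2$. The advice consists of:

- the set $W$;
- which of the known edges point into $W$, a subset of size at most $2\beta KR$ from a list of at most $KR$ edges;
- for each $w\in W$, the number $|\pi_w|$ and a multiple $t_w$ of $\kappa/4$ satisfying $\kappa/4\le t_w-H(X_w\mid X_{\pi_w})\le\kappa/2$.

The number of advice strings is at most $\exp\{(1+K)RH_2(2\beta)+C_0\beta R\}$, where $C_0$ depends only on $K,\gamma,\tau$. Choose $\beta$ so that this is at most $e^{\varepsilon R}$. This choice does not involve $\Delta$ or $\delta$.

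**Step 5. Orienting the edges outside $W$.** Let $g_0$ be $g$ with all edges into $W$ deleted. The decoder knows the skeleton of $g_0$. It also knows the v-structures. To see this, consider a path $v-z-b$ in $g_0$ whose ends are not adjacent in $g_0$.

- If $z\in W$, the path is not a v-structure.
- If $v,b\in W$, it is one.
- Otherwise $z\notin W$ and, say, $v\notin W$. If $v,b$ are not adjacent in $g$, Step 3 decides the matter. If they are, then $v\to b$ was deleted. So $b\in W$ and $b\to z$, and acyclicity forces $v\to z$.

The decoder picks a DAG $g_0'$ equivalent to $g_0$ in which no edge enters $W$. Let $g'$ be $g_0'$ together with the edges of $g$ into $W$. We claim that $g'$ is a DAG equivalent to $g$.

An edge $i\to j$ is *covered* if $\pi_j=\pi_i\cup\{i\}$. Chickering [23] proved that reversing a covered edge gives an equivalent DAG. He also proved that any two equivalent DAGs are joined by a sequence of covered reversals using only edges on which they differ. The graphs $g_0$ and $g_0'$ differ only on edges with both ends outside $W$. Restoring the edges into $W$ does not change the parents of these ends. So the same reversals are covered when applied to $g$, and they produce $g'$. This proves the claim.

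In particular, $P_\theta$ factorizes over $g'$, and each $w\in W$ keeps its parents and its table.

**Step 6. Finding the parents of $W$.** Starting from $U=\emptyset$, the decoder repeatedly adds an attribute to $U$. It may add $v\notin W$ when the parents of $v$ in $g_0'$ lie in $U$. It may add $w\in W$ when some $B\subseteq U$ with $|B|=|\pi_w|$ has estimated entropy $\hat H(X_w\mid X_B)\le t_w$. In that case it declares $B$ to be the parent set of $w$. We take the estimation errors to be less than $\kappa/4$.

Assume inductively that $U$ is closed under taking parents in $g'$. Then $U$ contains no descendant of any $w\notin U$, so $X_w$ is independent of $X_{B\setminus\pi_w}$ given $X_{\pi_w}$. If $B$ missed a parent, regularity and (B.3) would give $H(X_w\mid X_B)\ge H(X_w\mid X_{\pi_w})+\kappa$, and $B$ would be rejected. Thus an accepted set equals $\pi_w$, and the induction continues.

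The process never stalls, since the first attribute outside $U$ in a topological order of $g'$ can always be added. The decoder therefore outputs $g'$. ∎

## Appendix C Proof of Theorem 5

For (7), apply Theorem 1 with $\ell=\log V_n(\Lambda^\varepsilon)$ on $\Lambda^\varepsilon$ and $\ell=\infty$ elsewhere.

For (8), discard the graphs for which $\Lambda_g$ has measure zero. Choose $\eta<\varepsilon$ so small that the bound $C\eta R$ in Lemma 1 is at most $\varepsilon R/4$. Let $D_j$ be the set of perturbations of table $j$ with zero row sums and norm less than $\eta$.

Fix a table $\theta_j$. The $\xi_j$ for which $\theta_j+\xi_j$ is not $\tau$-regular lie in at most $K$ slabs of width $O(\tau)$, one for each parent. They form a fraction $O(\tau/\eta)$ of $D_j$. So we can fix $\tau>0$ such that the symmetric set

$$D_j(\theta_j)=\{\xi_j\in D_j:\ \theta_j+\xi_j\text{ and }\theta_j-\xi_j\text{ are both }\tau\text{-regular}\}$$

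always fills a fraction at least $e^{-\varepsilon/4}$ of $D_j$.

Draw $\theta$ from $\Lambda_g$ with density proportional to $v_n$. Then draw the $\xi_j$ independently and uniformly from the sets $D_j(\theta_j)$. The sum $\theta'=\theta+\xi$ lies in $\Lambda_g':=\Lambda_g^\varepsilon\cap\Theta_g(\gamma/2,\tau)$. Given $\theta'$, the parameter $\theta$ lies in a translate of $\prod_jD_j$. Hence

$$h(\theta')=h(\theta)+h(\theta'\mid\theta)-h(\theta\mid\theta')\ge h(\theta)-\varepsilon R/4 .$$

By symmetry, the $\xi_j$ have mean zero given $\theta$. Jensen's inequality and Lemma 1 give

$$\log\int_{\Lambda_g'}v_n\ \ge\ h(\theta')+\mathbb E\log v_n(g,\theta')\ \ge\ h(\theta)+\mathbb E\log v_n(g,\theta)-\frac{\varepsilon R}2\ =\ \log\int_{\Lambda_g}v_n-\frac{\varepsilon R}2 .$$

The set $\Lambda_g'$ contains a translate of $\prod_jD_j(\theta_j)$, so its measure is at least $e^{-CR}$. Apply Theorem 4 with $\gamma/2$, $\tau$, $\varepsilon/4$ and a large $A$. By (4), removing $\Omega_g$ from $\Lambda_g'$ leaves a fraction at least $e^{-\varepsilon R/4}$ of its $v_n$-weight. If a code has redundancy at most $r$ throughout $\Lambda^\varepsilon$, then (6) yields

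$$e^{-r}\,e^{-3\varepsilon R/4}\,V_n(\Lambda)\le e^{\varepsilon R/4}.$$

This is (8). ∎

## Appendix D Proof of Theorem 6

**(a)** Replace every row $q$ by $(1-t)q+t\cdot\text{uniform}$. For small $\varepsilon$ and a suitable $t=O(\varepsilon)$, this maps $\Theta_g(\gamma-\varepsilon)$ into $\Theta_g(\gamma+\varepsilon)$, with Jacobian $(1-t)^{k(g)}$.

Let $d_j$ be the resulting change, in total variation, of the law of $X_j$. A table with entries at least $\gamma/2$ contracts total variation by a factor of at most $1-\gamma$. So $d_j\le t$ at a root, and $d_j\le t+(1-\gamma)d_i$ when $i$ is the parent of $j$. Thus $d_j\le t/\gamma$, and $\log v_n$ changes by $O(\varepsilon R)$. It follows that

$$\Gamma(\gamma-\varepsilon)-\Gamma(\gamma+\varepsilon)\le C\varepsilon R, \tag{D.1}$$

with $C$ independent of $\varepsilon$ and $n$. Together with (9), this proves (a).

**(b)** Every t in $G$ has $k=2R-1$ parameters. By Cayley's formula and (4),

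$$\Gamma(\gamma)\ge(R-2)\log R+\frac k2\log n-CR. \tag{D.2}$$

If $n\le\log R$, the uniform code has redundancy at most $nR\log2$, which suffices. So assume $\log R\le n\le a\log R$.

The *strength* of the edge into $j$ is $z_j=\theta_j(1\mid1)-\theta_j(1\mid2)$. Put $t=\sqrt{\gamma/(2a)}$, and call the edge *weak* if $|z_j|\le t$.

Fix a tree and $\gamma'\in[\gamma/2,\gamma]$, and draw $\theta$ from $\Theta_g(\gamma')$ with density proportional to $v_n$. Use the marginals $p_j=P_\theta(X_j=1)$ and the strengths $z_j$ as coordinates. The change of variables is block triangular, with Jacobian of absolute value one.

Given all the marginals, the strengths are independent. Each ranges over a subinterval of $[-1,1]$ containing $0$, on which its density varies by a bounded factor. So each satisfies $|z_j|\le t/2$ with probability at least $ct$. By Chernoff's bound, there is $\beta>0$, depending only on $a$ and $\gamma$, such that for large $R$

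$$\Pr\big(\text{fewer than }\beta R\text{ edges have }|z_j|\le t/2\big)\le e^{-\beta R}. \tag{D.3}$$

Let $\Lambda_1$ consist of the rules in $\Lambda(\gamma)$ with fewer than $\beta R$ weak edges. For $\varepsilon<\min(t/4,\gamma/2)$, the range $\Lambda_1^\varepsilon$ lies in the event of (D.3) with $\gamma'=\gamma-\varepsilon$. By (7) and (D.1), for small fixed $\varepsilon$ and large $R$,

$$r_n(\Lambda_1)\le\Gamma(\gamma-\varepsilon)-\beta R+\varepsilon R\le\Gamma(\gamma)-\beta R/2 .$$

For the remaining rules, mix the codes $Q_f$ over all directed forests $f$. Give $f$ the weight $2^{-R}R^{-|f|}$, where $|f|$ is its number of edges. These weights sum to at most one.

Suppose that a rule has $m\ge\beta R$ weak edges, and let $f$ be its tree with those edges deleted. Comparison with the chi-square divergence shows that the mutual information across a weak edge is at most $t^2/\gamma\le(\log R)/(2n)$. The divergence from $P_\theta$ to the closest distribution on $f$ is the sum of these mutual informations. By (5), the redundancy is at most

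$$(R-1-m)\log R+\frac m2\log R+\frac k2\log n+CR .$$

By (D.2), this is below $\Gamma(\gamma)-\beta R/2$ for large $R$. Averaging the two codes costs at most $\log2$, so (b) holds with $c=\beta/3$. ∎
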